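\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hz}{\hat{\zeta}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title[Confounder importance learning using a single bound]{Consistency of confounder importance learning using a single likelihood bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of Papaspiliopoulos, Rossell and Torrens-Dinar\`es: the posterior mean of their confounding coefficient is consistent, uniformly in the prior hyper-parameter, in possibly misspecified generalized linear models. We bound the full-model likelihood above and below by products of univariate functions, so that all Bayes factors are controlled by elementary one-dimensional integrals. This removes the Laplace approximations, the likelihood-ratio asymptotics, the estimation theory for submodels and the separate treatment of non-local priors. We also make explicit two regularity conditions that the original proof uses tacitly. A Gaussian example shows that the theorem is false if they are simply left out.
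\end{abstract}

\maketitle

\section{Introduction}

A basic difficulty in estimating treatment effects from observational data is deciding which covariates to adjust for. Leaving out confounders causes bias, whereas adding instruments increases the variance. Confounder importance learning (CIL), proposed by \citet{PRT} (PRT from now on), uses empirical Bayes to learn which of the two is the greater danger. The outcome $y_i$ follows a generalized linear model (GLM) with dispersion $\phi$ and linear predictor
\begin{equation}
\eta_i=\sum_{t=1}^T\alpha_t d_{i,t}+\sum_{j=1}^J\beta_j x_{i,j},\qquad i=1,\ldots,n,
\label{eq:glm}
\end{equation}
where the $d_{i,t}$ are treatments and the $x_{i,j}$ are covariates, whose prior inclusion probabilities depend on a hyper-parameter $\theta$. The theoretical support for CIL is Theorem 4.1 of PRT. It says that, for fixed $T$ and $J$, the posterior mean of a confounding coefficient converges to its true value uniformly in $\theta$.

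The substance of that theorem is that the posterior selects the Kullback--Leibler optimal model. PRT show this one model at a time. They write each Bayes factor under their non-local prior as a ratio of posterior moments times a Bayes factor under a Normal prior \citep{RT17}. They replace the latter by a Laplace approximation, justified by \citet{RR23}. They then import the asymptotics of the moments and of the likelihood ratio from \citet{RR18,RR23}, separately for overfitted and non-overfitted models. Recent consistency proofs in related settings also expand each marginal likelihood, see \citet{HJ26} and \citet{MOK26}.

Our main contribution is a proof that needs none of these steps. The likelihood of any submodel is the full likelihood restricted to a coordinate subspace, so a \emph{pointwise} bound on the latter serves all models at once. Concavity supplies such a bound in terms of the $\ell_1$ norm. The bound then factorizes across coordinates, as does the prior, and one only has to integrate $e^{-\sqrt n|x|}$. The proof uses nothing beyond textbook facts on convexity and probability.

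The closest earlier idea is in the proof of Theorem 4.2 of \citet{HP11}. They obtain an exponential envelope for a log-concave likelihood, and use it for dominated convergence within a single model. \citet{B26} uses the same device for Bernstein--von Mises theorems. Our Lemma \ref{lem:convex} is a version of their envelope, proved here from finitely many function values. Comparing models through the prior mass that they place near the truth is also a known idea, see \citet{GLV08}. \citet{BP20} bound a single marginal likelihood on both sides, assuming posterior concentration and a nowhere-vanishing prior. \citet{CSV15} and \citet{A17} integrate $\ell_1$ kernels coordinatewise for sparse priors with Laplace-type slabs. What we add is the observation that one envelope for the full model already yields the theorem, with no limit to be computed for any integral.

Section \ref{sec:frame} reviews the CIL framework and discusses its assumptions. Section \ref{sec:asym} states the theorem, and a counterexample showing that the assumptions printed in PRT need completing. Section \ref{sec:disc} concludes. Complete proofs follow as supplementary material.

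\section{Framework}\label{sec:frame}

\subsection{Model}

Let $q=T+J$ be fixed. Let $\zeta=(\alpha,\beta)\in\mathbb{R}^q$, let $z_i=(d_i,x_i)$, and let $\ell_n(\zeta)$ be the log-likelihood of \eqref{eq:glm}, set to $-\infty$ outside the parameter space. We identify a model with the set $m\subseteq\{1,\ldots,q\}$ of coefficients that it includes, and write $\gamma_j=1$ if it includes $\beta_j$ and $\gamma_j=0$ otherwise. Under $m$ the excluded coefficients are zero. The included ones are independent, with the moment density of \citet{JR12},
\[
g(x)=\frac{x^2}{\phi\tau}\,\mathrm{N}(x;0,\phi\tau),
\]
where $\tau>0$ is fixed. The marginal likelihood is therefore
\[
p(\by\mid m)=\int e^{\ell_n(\zeta)}\prod_{k\in m}g(\zeta_k)\,d\zeta_k,\qquad\text{with }\zeta_k=0\text{ for }k\notin m.
\]
As in the derivations of PRT, $\phi$ is held fixed unless we say otherwise. We also cover Gaussian outcomes with unknown variance $\phi\sim\mathrm{IGam}(a_\phi,b_\phi)$.

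A priori, coefficients are included independently. Each treatment has probability $1/2$, and covariate $j$ has a probability $\pi_j(\theta)\in[\underline\rho,\bar\rho]\subset(0,1)$. The latter depends on features $f_{j,t}$ that measure the association between covariate $j$ and treatment $t$. All that we need is that, for every $m$, $\theta$ and value of the features,
\begin{equation}
p(m\mid\theta)\ge\omega:=2^{-T}\min(\underline\rho,1-\bar\rho)^J>0.
\label{eq:omega}
\end{equation}

\subsection{Confounding coefficient}

The data arise from a distribution that need not follow \eqref{eq:glm}. Following PRT, let $M(\zeta)$ be the expected log-likelihood of one observation, $\zeta^*$ its maximizer and $H^*=-\nabla^2M(\zeta^*)$. The optimal model is $m^*=\{k:\zeta_k^*\ne0\}$, with covariate indicators $\gamma^*$. Let $f_t=(f_{1,t},\ldots,f_{J,t})$, and let $f_t^*$ be its population counterpart. The sample and true confounding coefficients of treatment $t$ are
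\[
\kappa_t=\frac1J\sum_{j=1}^Jf_{j,t}\Big(\gamma_j-\frac{|\gamma|_0}{J}\Big),\qquad
\kappa_t^*=\frac1J\sum_{j=1}^Jf^*_{j,t}\Big(\gamma^*_j-\frac{|\gamma^*|_0}{J}\Big),
\]
where $|\gamma|_0=\sum_j\gamma_j$.

\subsection{Technical conditions}\label{sec:cond}

Let $\hz$ be the maximum likelihood estimator (MLE) in the full model, let $H_n=-\nabla^2\ell_n(\zeta^*)$, and define $A_n$ and its Taylor remainder $r_n$ by
\[
A_n(s)=\ell_n(\hz)-\ell_n(\hz+s/\sqrt n)=\frac{s^\top H_ns}{2n}+r_n(s).
\]
With Hessians signed so as to be positive, the conditions of PRT read as follows for the full model.
\begin{itemize}
\item[\textbf{D0.}] $A_n$ is convex with probability tending to 1.
\item[\textbf{D1.}] $\hz\toP\zeta^*$.
\item[\textbf{D2.}] $H_n/n\toP H^*$, and $H^*$ is positive definite.
\item[\textbf{D3.}] The non-zero entries of $\zeta^*$ are bounded away from zero.
\end{itemize}
PRT impose D0--D2 on all $2^q$ models, whereas we use them only for the full one. D3 is automatic, since $\zeta^*$ is a fixed vector.

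The argument of PRT relies on two further properties that are not on this list.
\begin{itemize}
\item[\textbf{R1.}] (a) $r_n(s)\toP0$ for each $s$. (b) $\sqrt n\,\hz_k=O_p(1)$ for each $k\notin m^*$.
\end{itemize}
Part (a) says that the Taylor expansion is valid, which their Laplace formula presupposes. As for (b), that formula contains a factor $e^{L/2}$, where $L$ is the likelihood-ratio statistic against $m^*$, and for overfitted models they absorb it into an $O_p(1)$ term. Given (a), the bound $L=O_p(1)$ for the full model already implies (b), see Section \ref{sec:R1}. Thus R1 asks for no more than their proof uses. Indeed, to verify their conditions they refer to Theorem 4.1 of \citet{HP11}, whose assumptions give both parts.

For canonical links and independent, identically distributed data, a single moment condition can replace R1.
\begin{itemize}
\item[\textbf{R2.}] The $(y_i,z_i)$ are i.i.d., the log-likelihood of each observation is concave in $\zeta$, and its gradient at $\zeta^*$ has finite variance.
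\end{itemize}
Under a canonical link the concavity is automatic. So is the moment condition if the model is correct, since the variance then equals $H^*$.

\section{Asymptotic analysis}\label{sec:asym}

The following is Theorem 4.1 of PRT, with its tacit conditions spelled out.

\begin{thm}\label{thm:main}
Assume D0--D2 for the full model, either R1 or R2, and $f_t\toP f_t^*$. Then, as $n\to\infty$,
\[
\sup_\theta\big|E(\kappa_t\mid\by,\theta)-\kappa_t^*\big|\toP0.
\]
The same holds for Gaussian outcomes with unknown variance if D1 extends to that parameter, that is, if its MLE satisfies $\hat\phi\toP\phi^*\in(0,\infty)$.
\end{thm}

We outline the argument, which is given in full in Section \ref{sec:proof}. By concavity the likelihood, relative to its maximum, is at most a constant times $\prod_ke^{-\sqrt n|\zeta_k-\hz_k|}$. It is also at least a constant on a cube around $\hz$ with side of order $n^{-1/2}$. Upon integrating, each included coefficient costs a factor $n^{-1/2}$, and each wrongly excluded one costs $e^{-b\sqrt n}$ for some $b>0$. Hence
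\[
\frac{p(\by\mid m)}{p(\by\mid m^*)}\le n^{(|m^*|-|m|)/2}\,e^{-b\sqrt n\,|m^*\setminus m|}\times O_p(1),
\]
which vanishes for every $m\ne m^*$. These ratios are free of $\theta$, so uniformity follows from \eqref{eq:omega}.

One cannot assume only D0--D3, even for Gaussian regression with a correctly specified mean.

\begin{prop}\label{prop:counter}
There is an i.i.d.\ example with a Gaussian working model, $T=1$ and $J=2$, in which D0--D3 hold for every model, $r_n\equiv0$ and $f_1\toP f_1^*$, but
\[
\inf_\theta\big\{E(\kappa_1\mid\by,\theta)-\kappa_1^*\big\}\ge1/2-o_p(1).
\]
\end{prop}

In the example the error variance depends on a heavy-tailed instrument. The estimated effect of the instrument is then of order $n^{-1/3}$, and the posterior mistakes it for a confounder.

\section{Discussion}\label{sec:disc}

Selecting the right model only requires bounds on the marginal likelihoods, and these are much easier to obtain than expansions. The price is that we do not identify the limiting constants of the Bayes factors. Also, we discard non-overfitted models at rate $e^{-b\sqrt n}$ rather than exponentially in $n$. Neither refinement is part of the theorem. The overfitted models dominate the error, and for them we recover the rate of PRT in one line (Section \ref{sec:mainproof}).

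The proof uses only that $g$ is bounded, and that it is bounded away from zero near each non-zero $\zeta_k^*$. It therefore applies equally to local and non-local priors, and to any model prior satisfying \eqref{eq:omega}. Its constants depend on $q$, so like the original theorem it makes no claim about growing dimension.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Sections \ref{sec:aux} and \ref{sec:mainproof} contain the whole proof in the setting of the derivations of PRT, namely R1 and fixed $\phi$. The other two subsections treat R2 and unknown variance. Throughout, $Q(s)=s^\top H^*s/2$, and $e_1,\ldots,e_q$ are the unit vectors.

\subsection{Auxiliary result}\label{sec:aux}

\begin{lem}\label{lem:convex}
Let $A_n:\mathbb{R}^q\to(-\infty,\infty]$ be any random functions that are convex with probability tending to 1 and satisfy $A_n(s)\toP Q(s)$ for each $s$. For every $K>0$ there is a constant $C$ such that, with probability tending to 1,
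\[
A_n(s)\le C\ \text{ for all }|s|_\infty\le K,\qquad A_n(s)\ge K|s|_1-C\ \text{ for all }s\in\mathbb{R}^q.
\]
\end{lem}

\begin{proof}
On a cube, a convex function is at most its largest value at the finitely many vertices. This gives the first bound, on any fixed cube.

For the second it suffices to treat each of the $2^q$ closed orthants. Let $\sigma\in\{-1,1\}^q$ be the sign vector of an orthant, and put $v=\lambda(H^*)^{-1}\sigma$ with $\lambda=K+\max_kH^*_{kk}$. Then
\[
A_n(v)-A_n(v-\sigma_ke_k)\toP\lambda-H^*_{kk}/2>K,\qquad k=1,\ldots,q.
\]
With probability tending to 1, these differences exceed $K$ and $A_n$ is convex and, by the first bound, finite near $v$. There is then a subgradient $w$, so that $A_n(x)\ge A_n(v)+w^\top(x-v)$ for all $x$. Taking $x=v-\sigma_ke_k$ gives $\sigma_kw_k\ge K$. Taking $x=2v$ gives $w^\top v\le A_n(2v)-A_n(v)$. Hence every $s$ in the orthant satisfies
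\[
A_n(s)\ge A_n(v)+w^\top s-w^\top v\ge K|s|_1+2A_n(v)-A_n(2v),
\]
and $2A_n(v)-A_n(2v)\toP-2Q(v)$, a constant.
\end{proof}

\subsection{Proof under R1}\label{sec:mainproof}

Write $c=\hz$. Fix $\varepsilon>0$, and take $b>0$ such that $|\zeta_k^*|\ge3b$ for all $k\in m^*$. By D1 and R1(b) there is a $K\ge1$ such that, for large $n$ and with probability at least $1-\varepsilon$,
\begin{equation}
|c_k-\zeta_k^*|\le b\ \ (k\in m^*),\qquad \sqrt n\,|c_k|\le K\ \ (k\notin m^*).
\label{eq:centre}
\end{equation}
By D0, D2 and R1(a), Lemma \ref{lem:convex} applies. Setting $s=\sqrt n(\zeta-c)$ shows that, with probability tending to 1, every $\zeta\in\mathbb{R}^q$ satisfies
\begin{equation}
e^{-C}\prod_{k=1}^q\mathrm{I}\big(\sqrt n\,|\zeta_k-c_k|\le K\big)\le e^{\ell_n(\zeta)-\ell_n(c)}\le e^{C}\prod_{k=1}^qe^{-\sqrt n|\zeta_k-c_k|}.
\label{eq:sandwich}
\end{equation}

Suppose that \eqref{eq:centre} and \eqref{eq:sandwich} hold and that $K/\sqrt n\le b$. Integrating the upper bound against the prior of any model $m$ gives
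\begin{equation}
e^{-\ell_n(c)}\,p(\by\mid m)\le e^C\Big(\frac{2\sup g}{\sqrt n}\Big)^{|m|}\prod_{k\notin m}e^{-\sqrt n|c_k|}.
\label{eq:upper}
\end{equation}
Next, integrate the lower bound against the prior of $m^*$. For $k\notin m^*$ we have $\zeta_k=0$, so the indicator equals 1 by \eqref{eq:centre}. For $k\in m^*$ the indicator selects an interval of length $2K/\sqrt n$ inside $[\zeta_k^*-2b,\zeta_k^*+2b]$. These fixed intervals exclude zero, so $g\ge g_0$ on them for some constant $g_0>0$. Thus
\begin{equation}
e^{-\ell_n(c)}\,p(\by\mid m^*)\ge e^{-C}\Big(\frac{2Kg_0}{\sqrt n}\Big)^{|m^*|}.
\label{eq:lower}
\end{equation}
Divide \eqref{eq:upper} by \eqref{eq:lower}, and use that $|c_k|\ge b$ for $k\in m^*$. For a constant $C'$,
\begin{equation}
\frac{p(\by\mid m)}{p(\by\mid m^*)}\le C'\,n^{(|m^*|-|m|)/2}\,e^{-b\sqrt n\,|m^*\setminus m|}.
\label{eq:bf}
\end{equation}
If $m\ne m^*$, then either $m^*\setminus m$ is non-empty or $|m|>|m^*|$, so the right-hand side tends to 0. Since $\varepsilon$ was arbitrary and there are finitely many models, Bayes' rule and \eqref{eq:omega} give
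\[
\sup_\theta P(m\ne m^*\mid\by,\theta)\le\frac1\omega\sum_{m\ne m^*}\frac{p(\by\mid m)}{p(\by\mid m^*)}\toP0.
\]
Finally, each $\gamma_j-|\gamma|_0/J$ lies in $[-1,1]$, so
\[
|\kappa_t-\kappa_t^*|\le|f_t-f_t^*|_\infty+2|f_t^*|_\infty\,\mathrm{I}(m\ne m^*).
\]
Taking the posterior expectation and the supremum over $\theta$ completes the proof. \hfill$\blacksquare$

\medskip
\noindent\emph{Remark.} The moment density is at most a constant times $x^2$. For $k\in m\setminus m^*$, \eqref{eq:centre} gives
\[
\int x^2e^{-\sqrt n|x-c_k|}\,dx=(4+2nc_k^2)\,n^{-3/2}\le(4+2K^2)\,n^{-3/2}.
\]
Each superfluous coefficient therefore costs $n^{-3/2}$ in \eqref{eq:upper}, which is the rate in PRT. The supremum in Theorem \ref{thm:main} is then at most $|f_t-f_t^*|_\infty+O_p(n^{-3/2})$.

\subsection{Proof under R2}\label{sec:R2}

Take $c=\zeta^*$, so that \eqref{eq:centre} is trivial. It suffices to establish \eqref{eq:sandwich} with probability at least $1-\varepsilon-o(1)$. We need a quadratic expansion of a well-known type \citep{N92,HP11}, which we prove for completeness.

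Let $l_i$ be the log-likelihood of observation $i$, let $U_i=\nabla l_i(\zeta^*)$, and let
\[
R_i(h)=l_i(\zeta^*)+h^\top U_i-l_i(\zeta^*+h).
\]
Each $R_i$ is convex and non-negative. Since $\zeta^*$ maximizes $M$, we have $ER_1(h)=h^\top EU_1+Q(h)+o(|h|^2)$, and non-negativity forces $EU_1=0$. By Chebyshev's inequality, $S_n=n^{-1/2}\sum_iU_i=O_p(1)$.

Fix $s$. The non-negative variables $nR_i(s/\sqrt n)$ converge almost surely to $X_i=-s^\top\nabla^2l_i(\zeta^*)s/2$, and their means converge to $Q(s)$. By D2 and the law of large numbers, $EX_1=Q(s)$. Scheff\'e's lemma then gives $E|nR_1(s/\sqrt n)-X_1|\to0$, so
\[
\tilde A_n(s):=\sum_{i=1}^nR_i(s/\sqrt n)=\frac1n\sum_{i=1}^nX_i+o_p(1)\toP Q(s).
\]
Choose $K$ with $P(|S_n|_\infty>K)\le\varepsilon$ for all $n$, and apply Lemma \ref{lem:convex} to $\tilde A_n$ with $K+1$ in place of $K$. Since
\[
\ell_n(\zeta^*+s/\sqrt n)-\ell_n(\zeta^*)=s^\top S_n-\tilde A_n(s),
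\]
we obtain \eqref{eq:sandwich}, with $C+qK^2$ in place of $C$. \hfill$\blacksquare$

\subsection{Unknown error variance}

In the Gaussian model, $\phi$ only rescales $A_n$, $H_n$ and $S_n$, so the conditions do not depend on its value. Moreover $r_n\equiv0$ and $\sqrt n(\hz-\zeta^*)=(H_n/n)^{-1}S_n$, so R2 implies R1 and we may take $c=\hz$.

Let $I_m(\phi)\le1$ denote the left-hand side of \eqref{eq:upper} for a given $\phi$. Up to a factor common to all models,
\[
p(\by\mid m)\propto\int I_m(\phi)\,\nu_n(d\phi),\qquad\nu_n=\mathrm{IGam}\big(a_\phi+n/2,\ b_\phi+n\hat\phi/2\big).
\]
Let $\Phi=[\phi^*/2,2\phi^*]$. Apply Lemma \ref{lem:convex} at $\phi=1$, with $K\max(1,2\phi^*)$ in place of $K$. Dividing by $\phi$ gives \eqref{eq:sandwich} for all $\phi\in\Phi$ with a common constant. The bounds on $g$ are also uniform on $\Phi$, and hence so are \eqref{eq:upper} and \eqref{eq:lower}. Using $I_m\le1$ outside $\Phi$, we obtain \eqref{eq:bf} with an additional term of order at most $n^{q/2}\nu_n(\Phi^c)/\nu_n(\Phi)$.

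Under $\nu_n$, the quantity $(b_\phi+n\hat\phi/2)/\phi$ is a standard gamma variable with shape $a_\phi+n/2$. With probability tending to 1 we have $|\hat\phi/\phi^*-1|\le1/4$. For large $n$, the event $\phi\notin\Phi$ then requires this variable to deviate from its mean by more than a third of that mean. By Chernoff's bound $\nu_n(\Phi^c)$ is exponentially small in $n$, so the additional term vanishes. \hfill$\blacksquare$

\section{Derivation of Condition R1(b)}\label{sec:R1}

We justify the claim in Section \ref{sec:cond}, which is not needed for the proof above. Assume D0, D2 and R1(a). Let $\tilde\zeta$ be the MLE under $m^*$, padded with zeros, and let $s=\sqrt n(\tilde\zeta-\hz)$. The likelihood-ratio statistic of the full model against $m^*$ is $L=2A_n(s)$. By Lemma \ref{lem:convex} with $K=1$, with probability tending to 1,
\[
\sqrt n\sum_{k\notin m^*}|\hz_k|\le|s|_1\le C+L/2.
\]
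Hence $L=O_p(1)$ implies R1(b). \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:counter}}

Let $\sqrt3\,x_{i,1}$ be Student $t$ with 3 degrees of freedom, let $x_{i,2}$ and $u_i$ be standard Normal, and let $\xi_i$ be a uniform random sign, all independent. Set
\[
d_i=(x_{i,1}+u_i)/\sqrt2,\qquad y_i=x_{i,2}+\xi_ix_{i,1},
\]
and fit a Gaussian model with $\phi=1$. The entries of $z_i=(d_i,x_{i,1},x_{i,2})^\top$ have unit variance, $H^*=Ez_1z_1^\top$ is positive definite, and $\zeta^*=(0,0,1)^\top$. In every model the log-likelihood is a concave quadratic with integrable coefficients. Hence $r_n\equiv0$, and D0--D3 follow from the law of large numbers.

As features, take the absolute least-squares coefficients of the treatment on the covariates, standardized to zero mean and unit variance. The coefficients converge to $(1/\sqrt2,0)$, so $f_1=f_1^*=(1,-1)$ with probability tending to 1. Then $\kappa_1=(\gamma_1-\gamma_2)/2$ and $\kappa_1^*=-1/2$.

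Since $z_i=x_{i,1}H^*e_2+(u_i/\sqrt2,0,x_{i,2})^\top$, the least-squares formula gives
\[
\hz-\zeta^*=H_n^{-1}\sum_{i=1}^nz_i\xi_ix_{i,1}=H_n^{-1}\Big\{H^*e_2\sum_{i=1}^n\xi_ix_{i,1}^2+O_p(\sqrt n)\Big\}.
\]
The variables $V_i=\xi_ix_{i,1}^2$ are i.i.d.\ and symmetric, and $x^{3/2}P(|V_1|>x)$ has a finite positive limit as $x\to\infty$. For any such sequence, $n^{-2/3}\sum_iV_i$ converges in distribution to a stable law of index $3/2$, which has a density \citep[Section XVII.5]{F71}. As $H_n/n\toP H^*$, the variable $n^{1/3}\hat\beta_1$ has the same limit. Therefore $\sqrt n\,|\hat\beta_1|/\log n\toP\infty$.

The bounds \eqref{eq:sandwich} and \eqref{eq:upper} do not rely on R1(b), so with $c=\hz$ and $K=1$ they hold with probability tending to 1. On $[-2,2]$ the density $g(x)$ is at least a positive multiple of $x^2$, and the integral of $x^2$ over any interval of length $2/\sqrt n$ is at least $\frac23n^{-3/2}$. By \eqref{eq:sandwich}, the full model thus has a marginal likelihood of at least a constant times $n^{-9/2}e^{\ell_n(\hz)}$. Comparing it with \eqref{eq:upper} for the models that omit $\beta_1$, and using \eqref{eq:omega}, gives
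\[
\sup_\theta P(\gamma_1=0\mid\by,\theta)\le n^{9/2}e^{-\sqrt n|\hat\beta_1|}\times O_p(1)\toP0.
\]
The result follows because $\kappa_1-\kappa_1^*=(\gamma_1-\gamma_2+1)/2\ge\gamma_1/2$. \hfill$\blacksquare$

\end{document}
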